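# Phase-type heavy-traffic limits of the $M^X$/semi-Markov/1 queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-server queue with batch Poisson arrivals, semi-Markovian service times and an exceptional first service in each busy period. Its scaled queue length is known to have an exponential heavy-traffic limit when the transition matrix of the customer types is fixed. We let all parameters vary with the load $\rho$, keeping the number $N$ of types fixed and assuming that upward jumps are small (uniformly integrable squares suffice). The possible limit laws are then exactly the phase-type laws. Every limit has order at most $N$, however slowly the types mix. Conversely, every law of order $m$ is a limit with $m+1$ types under a suitable scaling, and for each $m\ge3$ we exhibit one for which $m$ types do not suffice. Under the usual scaling by $1-\rho$, every law of order $m$ can be obtained with $m+2$ types, by changing only the exceptional first service in a sequence of queues that has an exponential limit.

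## 1 Introduction

Dependence between service times is often caused by conditions that persist. At an unsignalized intersection, for instance, a spell of dense traffic on the major road delays many consecutive vehicles on the minor road. A heavy-traffic limit with a fixed dependence structure averages such spells out, because the queue eventually moves more slowly than any fixed environment. We ask what remains true when the environment may slow down as well.

Our setting is the model of Abhishek, Boon and Núñez-Queija [1]. Customers arrive in batches and have one of $N$ types. The next type may depend on the current type and service time, and the first customer of a busy period follows different rules. Under second-moment conditions, and with the transition matrix of the types fixed, [1] shows that the scaled stationary queue length $(1-\rho)X$ has an exponential limit, which does not depend on the exceptional first service.

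Exponential limits for Markov-modulated queues have a long history [4, 8]; see [9, 11] for recent heavy-traffic analyses by drift methods. Phase-type laws are known to appear in several related situations. Waiting times are of phase type when service times are [5], with an order that counts service phases. Queues in a slowly changing environment have Markov-modulated fluid and diffusion limits [7], and reflected Markov-modulated Brownian motion has a phase-type stationary law [6]. Asymptotic merging of states with separated time scales is treated in [3]. These results start from a particular service distribution or asymptotic regime. We know of no earlier description of all limits that arise with general service times, transition probabilities vanishing at unrelated rates, and types that may be reset when the queue empties.

We give such a description. We consider limits of $X/L$, where $\rho\to1$ and $L\to\infty$, with a fixed number of types and under the small-jump condition (2.3).

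* Every limit is of phase type. Its order is at most the number of *heavy* types, meaning those that are not negligibly loaded on the scale $L$, and hence at most $N$ (Theorem 1).
* This bound is exact. For a suitable $L$, every phase-type law of order $m$ is a limit with $m$ heavy types and one further type (Theorem 3).
* The further type cannot be dropped in general. For each $m\ge3$ there is a law of order $m$ that is not a limit with $m$ types, under any scaling and any exceptional first service satisfying (2.3) (Theorem 2).
* With $m+2$ types, the exceptional first service alone can turn an exponential limit of $(1-\rho)X$ into any prescribed law of order $m$ (Theorem 4).

Thus both conclusions of [1] fail once the transition matrix may vary, and phase type is exactly what replaces the exponential law. The proof of Theorem 1 uses the ladder decomposition behind Ramaswami's formula [14] and O'Cinneide's invariant polytope argument [12, 13]. They are connected by two estimates, (3.5) and (3.6), that hold without any information on mixing.

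Section 2 describes the model. Section 3 derives the decomposition and the two estimates for a single queue. Section 4 contains the heavy-traffic analysis, and Section 5 the examples showing that it is sharp.

## 2 Model description

Batches arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of $B\ge1$, which has finite mean and generating function $B(z)$. Customer $n$ has type $J_n$ and service time $G^{(n)}$. During this service $A_n$ customers arrive, and $X_n$ customers are left behind at its end. Given the past and $J_n=i$, the pair $(G^{(n)},J_{n+1})$ has transform

$$\tilde G_{ij}(s)=\mathbb E\big[e^{-sG^{(n)}}1_{\{J_{n+1}=j\}}\mid J_n=i,\ X_{n-1}\ge1\big]$$

if $X_{n-1}\ge1$, and another transform $\tilde G^*_{ij}(s)$ if $X_{n-1}=0$. All service times have finite means. The pairs $(X_n,J_{n+1})$ form a Markov chain, whose coordinates we call level and type, and

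$$X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}},\tag{2.1}$$

where $B_n$ is the size of the batch that starts the busy period.

Define the matrices

$$A(z)=\big[\tilde G_{ij}(\lambda(1-B(z)))\big]=\sum_{k\ge0}C_kz^k .$$

We assume that $P=A(1)$ is irreducible, with stationary law $\pi$. As in [1], $\alpha_i$ and $\hat\alpha_i$ are the first and second moments of $A_n$ for a regular customer of type $i$, and we assume $\rho=\sum_i\pi_i\alpha_i<1$. If $h$ solves $h-Ph=\alpha-\rho\mathbf 1$, then

$$X_n+h(J_{n+1})+(1-\rho)n\tag{2.2}$$

is a martingale until level 0 is reached. Level 0 is therefore reached in finite mean time from every state, and a stationary distribution exists. We write $X$ for the stationary level. If there are several stationary distributions, any one may be used.

We study sequences of such models, each with a scale $L$, and suppress the index of the sequence. Put

$$\tau(x)=\max_{k\in\{0,1\},\,i}\ \mathbb P(X_1-X_0>x\mid X_0=k,\ J_1=i).$$

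A sequence is *admissible* if $N$ is fixed, $\rho\to1$, $L\to\infty$, and

$$L^2\,\tau(\delta L)\to0\qquad\text{for every }\delta>0.\tag{2.3}$$

Condition (2.3) holds for every $L\to\infty$ if $B^2$ and $A_n^2$, for each type and both kinds of service, are uniformly integrable along the sequence. A probability law $\nu$ on $[0,\infty)$ is a *limit law with $N$ types* if $X/L\Rightarrow\nu$ along an admissible sequence with $N$ types.

Along such a sequence, type $i$ is *light* if

$$\alpha_i<1\quad\text{and}\quad\frac{\hat\alpha_i}{1-\alpha_i}=o(L),\tag{2.4}$$

and *heavy* otherwise. By the Pollaczek–Khinchine formula, a queue serving only one light type would be negligible on the scale $L$, apart from the batch that starts a busy period.

Finally, $\mathrm{PH}_m$ is the set of laws with tail $\nu(x,\infty)=a\,e^{Tx}\mathbf 1$ for $x\ge0$. Here $a\ge0$ is a row vector with $a\mathbf 1\le1$, and $T$ is an invertible $m\times m$ matrix with nonnegative off-diagonal entries and $T\mathbf 1\le0$. An atom at zero is allowed, and $\mathrm{PH}_0=\{\delta_0\}$. The *order* of $\nu$ is the least $m$ with $\nu\in\mathrm{PH}_m$.

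## 3 Stationary queue length analysis

In this section the model is fixed. We write $X$ as the final height of a terminating Markov additive chain on the $N$ types. We then bound the largest step of that chain, and the height it gains while passing through lightly loaded types.

### 3.1 The record chain

Start the queue in $(1,i)$. Let $\Gamma_{ij}$ be the probability that it first reaches level 0 in $(0,j)$, and let $v_i<\infty$ be the mean number of steps needed. The matrix $\Gamma$ is stochastic. The level falls by at most one per step and the transitions are the same at all positive levels, so $\Gamma^k$ describes a first passage over $k$ levels. As in [14], define

$$R_l=\sum_{k>l}C_k\Gamma^{k-1-l}\quad(l\ge0),\qquad R(z)=\sum_{l\ge0}R_lz^l.$$

The $i$th row sum of $R_l$ is the probability of more than $l$ arrivals during a regular type-$i$ service. Hence

$$R(1)\mathbf 1=\alpha,\qquad R'(1)\mathbf 1\le\hat\alpha.\tag{3.1}$$

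The relations $R_l=C_{l+1}+R_{l+1}\Gamma$ and $\Gamma=C_0+R_0\Gamma$ give the Wiener–Hopf factorization

$$zI-A(z)=(I-R(z))(zI-\Gamma).\tag{3.2}$$

Now take the stationary chain, indexed by all integers. Call $r\le0$ a *record* if $1\le X_r\le X_s$ for all $s\in[r,0]$. Almost surely the queue has been empty in the past, so there are finitely many records $r_1<\dots<r_K=0$, with $K=0$ if $X_0=0$. Set $H_0=0$, $H_k=X_{r_k}$ and $\iota_k=J_{r_k+1}$. Then $X_0=H_K$.

If $r<r'$ are consecutive records, then $X_s>X_{r'}$ for $r<s<r'$, since otherwise a minimizer of $X_s$ over that range would be a record. So the path from $r$ to $r'$ consists of one step to a level at least $X_{r'}$, followed by a first passage down to $X_{r'}$. For $X_{r'}-X_r=l$, the total probability of such pieces is given by $R_l$. Conversely, the records of a concatenation of such pieces are exactly their endpoints.

Let $b(x,i)$ be the probability that $K=1$, $H_1=x$ and $\iota_1=i$. Stationarity and the Markov property give

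$$\mathbb P(K=k,\ H_l=x_l,\ \iota_l=i_l\text{ for }1\le l\le k)=b(x_1,i_1)\prod_{l=1}^{k-1}R_{x_{l+1}-x_l}(i_l,i_{l+1}).\tag{3.3}$$

The same decomposition, applied to paths from $(1,i)$ that have not reached level 0, gives $v=\sum_{k\ge0}R(1)^k\mathbf 1$. Thus $v=\mathbf 1+R(1)v$. Put

$$V=\operatorname{diag}(v),\qquad\widetilde R(z)=V^{-1}R(z)V.\tag{3.4}$$

Inserting the telescoping factors $v_{i_{l+1}}/v_{i_l}$ in (3.3) shows that $(H_k,\iota_k)$ is a terminating Markov additive chain. From type $i$ it stops with probability $1/v_i$, and it moves to type $j$ with increment $l$ with probability $R_l(i,j)v_j/v_i$. We call it the *record chain*. We write $Z$ for its final height and $\Delta$ for its largest increment, including $H_1-H_0$. Under the stationary initial condition, $Z=X_0$.

### 3.2 The largest increment

We first show that, from any state, the queue visits a state $(k,j)$ with $k\ge1$ at most $4k$ times on average before it empties.

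It suffices to start in $(k,j)$. Use the regular transitions at all integer levels, and observe the level whenever the type is $j$. This gives a random walk with independent integer steps distributed as some $\zeta$. The mean number of visits in question is at most $g(k)$, the mean number of visits of this walk to $k$ before it enters $(-\infty,0]$.

Condition on the types and service times during one step of the walk, and on the sequence of batch sizes. Then $\zeta=0$ requires a Poisson number of batches to take one particular positive value. Hence $\mathbb P(\zeta=0)\le1/e$, and at least one of $\mathbb P(\zeta>0)$ and $\mathbb P(\zeta<0)$ exceeds $1/4$.

Split a path from $k$ to $k$ at a time of its minimum, and reverse the order of the steps in the second part, as in [15, §19]. This gives

$$g(k)=\sum_{l=0}^{k-1}u^-(l)\,u^+(l),$$

where $u^-(l)$ and $u^+(l)$ are the mean numbers of descending and ascending ladder epochs at distance $l$ from the starting point. If we split at the first minimum, the descending epochs are strict and the ascending ones weak, so $u^-\le1$ and $u^+\le1/\mathbb P(\zeta>0)$. If we split at the last minimum, then $u^-\le1/\mathbb P(\zeta<0)$ and $u^+\le1$. Thus $g(k)\le4k$.

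Summing over $k$ and $j$, we see that the queue spends on average at most $4Ny^2$ epochs in $[1,y]$ before it empties.

If $\Delta>x$, there is an $r\le0$ such that $X_r-X_{r-1}>x$ and the queue is nonempty throughout $[r,0]$. Indeed, $r-1$ can be taken to be the record preceding the large increment, or the last empty epoch if that increment is the first. Summing over $r$, and using stationarity and the Markov property at $r$, we obtain

$$\mathbb P(\Delta>x,\ X_0\le y)\le4Ny^2\,\tau(x),\qquad x\ge0,\ y\ge1.\tag{3.5}$$

### 3.3 Runs of lightly loaded types

Let $\mathcal S$ be a set of types and $\ell$ a number such that $\alpha_i<1$ and $\hat\alpha_i\le\ell(1-\alpha_i)$ for $i\in\mathcal S$. Start the record chain in $\mathcal S$ and follow it until it stops or has stepped outside $\mathcal S$. Call this a *run*. Let $\Xi_i$ be the height gained between the first and last visits to type $i$ in the run, with $\Xi_i=0$ if there is no visit.

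Pass to the last visit to the initial type, take one step, pass to the last visit to the new type, and continue in this way. No type is used twice. The run therefore gains at most $N\Delta+\sum_{i\in\mathcal S}\Xi_i$.

By (3.1), the restriction $R_{\mathcal S}$ of $R(1)$ to $\mathcal S$ has row sums below one. Its Green matrix $U=(I-R_{\mathcal S})^{-1}$ satisfies

$$U_{li}\le U_{ii},\qquad\sum_{k\in\mathcal S}U_{ik}(1-\alpha_k)\le1.$$

The Green matrix of the run is $\widetilde U_{ik}=U_{ik}v_k/v_i$, and a run in type $l$ reaches type $i$ with probability $\widetilde U_{li}/\widetilde U_{ii}$. Using the Markov property at the first visit to $i$, we find

$$\mathbb E\,\Xi_i\le\sum_{k,l\in\mathcal S}\widetilde U_{ik}\widetilde R'_{kl}(1)\frac{\widetilde U_{li}}{\widetilde U_{ii}}
=\sum_{k,l\in\mathcal S}U_{ik}R'_{kl}(1)\frac{U_{li}}{U_{ii}}
\le\sum_{k\in\mathcal S}U_{ik}\hat\alpha_k\le\ell.$$

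The factors $v_i$, over which we have no control, cancel because only closed paths contribute. Thus, from any initial type in $\mathcal S$,

$$\text{the run gains at most }N\Delta+\Xi,\quad\text{where }\Xi\ge0\text{ and }\mathbb E\,\Xi\le N\ell.\tag{3.6}$$

## 4 Heavy-traffic analysis

We now show that every limit law is of phase type, and then that some laws of order $m$ need more than $m$ types. The conclusions are stated in Theorems 1 and 2. Throughout, $X/L\Rightarrow\nu$ along an admissible sequence, and $\varphi(x)=\nu(x,\infty)$. We pass to subsequences freely.

### 4.1 The form of the limit

Tightness, (2.3) and (3.5) imply that $\Delta/L\to0$ in probability.

We may assume that, for each $i$, the probability that the record chain visits type $i$ converges. Call $i$ *essential* if the limit is positive. Let $\mathbb P_i$ denote the law of the record chain started in type $i$ at height 0. For essential $i$, the Markov property at the first visit to $i$ transfers three facts from the stationary record chain to $\mathbb P_i$:

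* $Z/L$ is tight;
* $\Delta/L\to0$ in probability;
* the probability of visiting an inessential type tends to zero.

We may therefore assume that, under $\mathbb P_i$, $Z/L$ converges to a probability law. Let $\varphi_i$ be its tail.

**Shift invariance.** Fix $t\ge0$. Use either the stationary initial condition or $\mathbb P_i$ with $i$ essential. Let $k^*$ be the first index with $H_{k^*}>tL$ and $\iota_{k^*}$ heavy. Put $Z'=Z-H_{k^*}$, or $Z'=0$ if there is no such index.

When the chain first exceeds $tL$, it does so by at most $\Delta$. If its type is then light, apply (3.6) with $\mathcal S$ the set of light types. By (2.4) we can take $\ell=o(L)$. Consequently

$$0\le(Z-tL)^+-Z'\le(N+1)\Delta+\Xi,$$

and the right side divided by $L$ tends to zero in probability.

By the Markov property, the law of $Z'$ is a mixture of $\delta_0$ and the laws of $Z$ under $\mathbb P_j$, with $j$ heavy. The weights of inessential types tend to zero. Taking limits of the remaining weights, we conclude that $\varphi(t+\cdot)$ and each $\varphi_i(t+\cdot)$ belong to the cone

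$$\mathcal C=\Big\{\sum_{j\text{ heavy and essential}}p_j\varphi_j:\ p_j\ge0\Big\}$$

of functions on $[0,\infty)$. So $\mathcal C$ is invariant under shifts and contains $\varphi$.

**The generator.** The remaining step is O'Cinneide's argument [12, 13]. Discard the generators of $\mathcal C$ that vanish identically. If none remain, $\nu=\delta_0$. Otherwise, collect those that remain in a column vector $\Phi$.

Shifts form a semigroup on the finite-dimensional span of $\mathcal C$. This semigroup is continuous at zero because tails are right-continuous, so it is a matrix exponential. The derivative

$$\varphi_j'=\lim_{t\downarrow0}\frac{\varphi_j(t+\cdot)-\varphi_j}{t}$$

lies in the cone generated by $\mathcal C$ and $-\varphi_j$, which is finitely generated and hence closed. Therefore

$$\Phi'=T\Phi\tag{4.1}$$

for a matrix $T$ with nonnegative off-diagonal entries.

Let $D=\operatorname{diag}(\Phi(0))$ and $T_0=D^{-1}TD$. Then $T_0\mathbf 1=D^{-1}\Phi'(0)\le0$. Also $e^{T_0x}\mathbf 1=D^{-1}\Phi(x)\to0$ as $x\to\infty$, so $T_0$ is invertible. Writing $\varphi=p\Phi$ with $p\ge0$, we get $\varphi(x)=pD\,e^{T_0x}\mathbf 1$, where $pD\mathbf 1=\varphi(0)\le1$. This proves our first result.

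**Theorem 1.** *Suppose that $X/L$ converges weakly to a probability law $\nu$ along an admissible sequence with at most $m$ heavy types. Then $\nu\in\mathrm{PH}_m$. In particular, every limit law with $N$ types belongs to $\mathrm{PH}_N$.*

**Remark 1.** With a single heavy type, the limit is a mixture of an exponential law and an atom at zero, however slowly the types mix.

**Remark 2.** In (2.3), convergence to zero cannot be weakened to boundedness. Take an $M/G/1$ queue with $\lambda=1$ whose service time is $L$ with probability $L^{-2}$ and $1-2/L$ otherwise. Then $L(1-\rho)\to1$, and $L^2\tau(\delta L)$ is bounded for each $\delta>0$. The Pollaczek–Khinchine formula gives

$$\mathbb E\,e^{-sX/L}\to\frac{s}{2s+s^2/2+e^{-s}-1}.$$

This transform is not rational, so the limit is not of phase type.

### 4.2 Laws that need an additional type

Fix $m\ge3$ and $0<q<1$. Let $\nu_{m,q}$ be the law with Laplace transform

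$$\frac{1-q}{(1+s)^m-q}.\tag{4.2}$$

This is a feedback Erlang law [10]: one passes through $m$ exponential phases of unit rate, and after each pass starts again with probability $q$. The transform has $m$ distinct poles, so the order is exactly $m$.

Suppose that $\nu_{m,q}$ is a limit law with $N\le m$ types. We shall derive a contradiction. Informally, all $m$ types are needed for climbing, and none is left to bring the queue down.

The shifts of $\varphi$ span a space of dimension $m$. By Section 4.1, it follows that $N=m$, that all types are heavy and essential, and that $\varphi_1,\dots,\varphi_m$ are linearly independent. The matrix $T$ in (4.1) is then unique, and its eigenvalues are the poles of (4.2).

**The shape of $T$.** The eigenvalues of $S=T+I$ are the $m$th roots of $q$. Hence $\operatorname{tr}S^k=0$ for $1\le k<m$, while $\operatorname{tr}S^m>0$. Since $m\ge3$,

$$0=\operatorname{tr}S^2=\sum_iS_{ii}^2+\sum_{i\ne j}S_{ij}S_{ji}.$$

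So $S$ has zero diagonal and is nonnegative. Its directed graph has a cycle of length $m$ and no shorter cycle. Any edge outside that cycle would create a shorter one. After relabelling the types modulo $m$,

$$\text{for }i\ne j,\qquad T_{ij}>0\iff j=i+1.\tag{4.3}$$

**The first factor in (3.2).** Under $\mathbb P_i$, let $E_i$ be the height gained in the initial string of steps from $i$ to $i$. It is independent of what happens after that string. The chain then moves to $j\ne i$ with probability $\widetilde R_{ij}(1)/(1-\widetilde R_{ii}(1))$, which we may assume converges to some $p_{ij}$.

Since $E_i\le Z$, we may also assume that $E_i/L$ converges to a probability law with tail $\psi$. The Markov property at the first passage above $tL$, where the overshoot is negligible, gives $\psi(t+x)=\psi(t)\psi(x)$ at continuity points, and then everywhere by right-continuity. The limit is therefore exponential with some mean $\mu_i\ge0$, where $\mu_i=0$ stands for $\delta_0$.

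The step that leaves type $i$ is negligible as well. Decomposing $Z$ at that step yields

$$\varphi_i+\mu_i\varphi_i'=\sum_{j\ne i}p_{ij}\varphi_j.$$

Linear independence forces $\mu_i>0$, $T_{ii}=-1/\mu_i$ and $T_{ij}=p_{ij}/\mu_i$.

Put $z=e^{-s/L}$ with $s\ge0$. The convergences just established read

$$\frac{1-\widetilde R_{ii}(z)}{1-\widetilde R_{ii}(1)}=\frac1{\mathbb E_i z^{E_i}}\to1+\mu_is,\qquad
\frac{\widetilde R_{ij}(z)}{1-\widetilde R_{ii}(1)}\to p_{ij}\quad(j\ne i).$$

So there are positive diagonal matrices $\Lambda$, not depending on $s$, such that

$$\Lambda\big(I-\widetilde R(e^{-s/L})\big)\to sI-T.\tag{4.4}$$

**The second factor in (3.2).** By (3.2) and (3.4),

$$\Lambda V^{-1}(zI-A(z))=\Lambda(I-\widetilde R(z))\cdot V^{-1}(zI-\Gamma).\tag{4.5}$$

Let $e_j$ be the $j$th unit vector. Column $j$ of $V^{-1}(zI-\Gamma)$ is

$$w^{(j)}-L(1-z)\,\beta_je_j,\qquad\text{where}\quad w^{(j)}=V^{-1}(I-\Gamma)e_j,\quad\beta_j=\frac1{Lv_j}.$$

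Divide this column by $c_j=\|w^{(j)}\|+\beta_j$. Along a subsequence, chosen for all $j$ at once, it converges to $w-s\beta e_j$. Here $w$ and $\beta\ge0$ depend on $j$ and satisfy $\|w\|+\beta=1$. By (4.4), for $i\ne j$ the $(i,j)$ entry of (4.5), divided by $c_j$, converges to

$$s\,(w_i+\beta T_{ij})-(Tw)_i.\tag{4.6}$$

On the left side of (4.5), this entry is $-A_{ij}(e^{-s/L})$ times a positive number that does not depend on $s$. It is thus nonpositive and nondecreasing in $s\ge0$. The affine function (4.6) inherits both properties, so

$$w_i=-\beta T_{ij}\quad\text{and}\quad(Tw)_i\ge0\qquad(i\ne j).$$

Take $i=j-2$, which differs from $j$ because $m\ge3$. By (4.3), $w_{j-2}=0$ and

$$0\le(Tw)_{j-2}=-\beta\,T_{j-2,j-1}\,T_{j-1,j}.$$

Hence $\beta=0$, and $w$ is a nonzero multiple of $e_j$.

This holds for every $j$, so the matrices $V^{-1}(I-\Gamma)\operatorname{diag}(1/c_j)$ converge to an invertible diagonal matrix. But each of them is singular, because $\Gamma$ is stochastic. This contradiction proves the following lower bound.

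**Theorem 2.** *For $m\ge3$ and $0<q<1$, the law $\nu_{m,q}$ has order $m$, but it is not a limit law with $m$ or fewer types.*

## 5 Examples

We now construct queues with a prescribed limit. All of them have single arrivals at rate $\lambda=1$. An exceptional first service is used only in Section 5.3.

### 5.1 A slowly changing environment

We need a diffusion limit of a familiar kind (compare [6, 7]), and include the argument. Let $J(t)$ be a stationary finite Markov process with irreducible generator $Q$ and stationary law $\pi$. Choose drifts $d_i$ with $\pi d<0$ and numbers $\sigma_i\ge0$. Let $W$ and $W'$ be standard Brownian motions, independent of each other and of $J$, and put

$$Y(t)=\int_0^td_{J(u)}\,du+\int_0^t\sigma_{J(u)}\,dW(u).$$

For large $L$, let $P$ be the time reversal of $I+Q/L^2$. Given the types, let service times be independent, and let a type-$i$ service last $1+d_i/L+\xi_i$. Here $\xi_i\ge-1/2$ is a bounded random variable with mean zero and variance $\sigma_i^2$. Then $\rho=1+\pi d/L<1$. Iterating (2.1) gives

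$$\frac{X_0}{L}=\frac1L+\max_{k\ge1}Y_k^L,\qquad Y_k^L=\frac1L\sum_{r=0}^{k-1}(A_{-r}-1).$$

On the time scale $L^2$, the reversed type sequence converges to $J(t)$. Given the types, the variables $A_{-r}-1$ are independent. For type $i$ they have mean $d_i/L$, variance tending to $1+\sigma_i^2$, and bounded third moments. Donsker's theorem, applied between type changes, shows that $Y^L_{\lfloor L^2t\rfloor}$ converges weakly to $Y(t)+W'(t)$ on compact time intervals.

To control large times, let $f$ solve $Qf=(\pi d)\mathbf 1-d$. Then

$$Y_k^L+f(J_{-k})-k\,\pi d/L^2$$

is a martingale whose increments have second moments $O(L^{-2})$. Kolmogorov's inequality on dyadic blocks shows that

$$\mathbb P(Y_k^L\ge-1\text{ for some }k\ge L^2t_0)=O(1/t_0)$$

as $t_0\to\infty$, uniformly in $L$. Hence $X/L\Rightarrow\sup_{t\ge0}(Y(t)+W'(t))$.

Now use $(\kappa Q,\kappa d,\kappa\sigma^2)$ in place of $(Q,d,\sigma^2)$ in the queue. After a change of time, the conclusion becomes

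$$X/L\Rightarrow\sup_{t\ge0}\big(Y(t)+\kappa^{-1/2}W'(t)\big).\tag{5.1}$$

As $\kappa\to\infty$, the right side tends almost surely to $\sup_tY(t)$, because $Y(t)/t\to\pi d<0$ and $W'(t)/t\to0$.

### 5.2 A prescribed limit

Let $\nu\in\mathrm{PH}_m$ have representation $(a,T)$, and fix $\gamma\ge0$. Assume first that all $a_i$ are positive and that $a_0=1-a\mathbf 1>0$. We use types $0,1,\dots,m$. For $1\le i,j\le m$, define

$$d_i=\frac{(a(-T)^{-1})_i}{a_i}>0,\qquad\sigma_i=0,$$

$$Q_{ij}=d_iT_{ij},\qquad Q_{i0}=-d_i(T\mathbf 1)_i,\qquad Q_{0j}=\frac{a_j}{a_0}.$$

Choose $Q_{00}$ so that row 0 sums to zero. The generator $Q$ is irreducible. Its stationary law is $(a_0,a_1,\dots,a_m)$, since $\sum_{i\ge1}a_id_iT_{ij}=-a_j$. For type 0 take

$$d_0=-c,\qquad\sigma_0^2=2c\gamma,$$

with $c$ so large that $\pi d<0$.

Outside type 0, the process $Y$ climbs at speed $d_i$, and its type as a function of height has subgenerator $T$. The height $Z_1$ reached before the first visit to type 0 therefore has law $\nu$. The later climbs $Z_2,Z_3,\dots$ are independent and identically distributed, with finite mean.

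The $l$th stay in type 0 has an exponential duration $t_l$. During it, $Y$ moves as $W_l(cu)$ for $0\le u\le t_l$, where $W_l$ is a Brownian motion with drift $-1$ and variance parameter $2\gamma$. The $Z_l$, $t_l$ and $W_l$ are independent and can be chosen not to depend on $c$. We have

$$\sup_tY(t)=\sup_{l\ge1}\Big\{Z_1+\sum_{k<l}\big(W_k(ct_k)+Z_{k+1}\big)+\sup_{u\le ct_l}W_l(u)\Big\}.\tag{5.2}$$

As $c\to\infty$, the term $l=1$ tends to $Z_1+\sup_uW_1(u)$, and $\sup_uW_1(u)$ is exponential with mean $\gamma$.

For the other terms, put $M_k(c)=\sup_{u\ge ct_k}W_k(u)$. This variable is at most $\sup_uW_k(u)$ and decreases to $-\infty$ as $c\to\infty$. So we can fix $c_0$ with $\mathbb E[M_k(c_0)+Z_{k+1}]<0$. For $c\ge c_0$, every term of (5.2) with $l\ge2$ is at most

$$M_1(c)+Z_1+Z_2+\sup_{l\ge2}\Big\{\sum_{2\le k<l}\big(M_k(c_0)+Z_{k+1}\big)+\sup_uW_l(u)\Big\}.$$

The supremum over $l$ is finite by the strong law of large numbers and does not depend on $c$. The bound therefore tends to $-\infty$. Hence the law of $\sup_tY(t)$ converges to the convolution of $\nu$ with the exponential law of mean $\gamma$.

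We finish with a diagonal choice. Approximate a general $a$ by vectors of the kind used above, and then choose $c$, $\kappa$ and $L$, in that order, tending to infinity sufficiently fast. In the last choice we also require that $\max_i|\kappa d_i|/L\to0$ and that the third moment of $A_n$ is at most $\sqrt L$ for every type. Then $\rho\to1$ and $L^2\tau(\delta L)\le\delta^{-3}L^{-1/2}$, so the sequence is admissible.

If $\gamma=0$, all service times are deterministic and tend to 1. Type 0 is then light, because

$$\frac{\hat\alpha_0}{L(1-\alpha_0)}\le\frac2{\kappa c}\to0.$$

We have obtained the converse of Theorem 1.

**Theorem 3.** *Let $m\ge1$ and $\nu\in\mathrm{PH}_m$.*

*(i) There is an admissible sequence with $m$ heavy types and one light type such that $X/L\Rightarrow\nu$. Its service times are determined by the types and tend to 1.*

*(ii) The convolution of $\nu$ with any exponential law is a limit law with $m+1$ types.*

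*Neither construction uses batches or an exceptional first service.*

**Remark 3.** By Theorems 1 and 3(i), the limit laws with at most $m$ heavy types are exactly the laws in $\mathrm{PH}_m$. The least total number of types for a law of order $m\ge1$ is $m$ or $m+1$. It is $m$ for the Erlang law, by (ii), and $m+1$ for $\nu_{m,q}$ with $m\ge3$. We have not determined which value applies to every law.

**Remark 4.** Aldous and Shepp [2] proved that a law in $\mathrm{PH}_N$ other than $\delta_0$ has squared coefficient of variation at least $1/N$. The same bound therefore holds for limit laws with $N$ types, and the Erlang limit attains it. In (ii), the variance of the type-0 service time grows along the sequence, as (2.3) permits.

**Remark 5.** For $N=2$, the limit laws without an atom at zero are exactly the laws in $\mathrm{PH}_2$ without such an atom. Indeed, $T$ then has real eigenvalues $-\lambda_1\le-\lambda_2<0$, and $I+T/\lambda_1$ is substochastic. The Cayley–Hamilton theorem gives $\varphi+\varphi'/\lambda_1=pe^{-\lambda_2x}$ with $0\le p\le1$. Since $\varphi(0)=1$, the law is the convolution of an exponential law with a law in $\mathrm{PH}_1$, and (ii) applies. By Theorem 2, the corresponding statement fails for every $N\ge3$.

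### 5.3 The exceptional first service

In Theorem 3, $L$ may be much larger than $1/(1-\rho)$. One more type and an exceptional first service restore the scaling of [1].

Fix one model from Theorem 3(i), with matrix $P$ and scale $L$. Add a type $\star$ with service time $1-1/L$. For old types $i,j$ and small $\varepsilon>0$, set

$$P^\varepsilon_{ij}=(1-\varepsilon)P_{ij},\qquad P^\varepsilon_{i\star}=\varepsilon,\qquad P^\varepsilon_{\star0}=\varepsilon^2,\qquad P^\varepsilon_{\star\star}=1-\varepsilon^2.$$

The stationary probability of $\star$ under $P^\varepsilon$ is $1/(1+\varepsilon)$. So the load tends to $1-1/L$ as $\varepsilon\downarrow0$.

We compare two versions of this queue. The *plain* version has no exceptional first service. In the *modified* version, a type-$\star$ customer who starts a busy period is always followed by a customer of type 0, and nothing else changes.

Take the function $h$ in (2.2) for the original model, and put $h(\star)=0$. In both versions and for all small $\varepsilon$, the drift of $X_n+h(J_{n+1})$ at positive levels is at most a fixed negative constant, and its increments have bounded second moments. Foster's criterion, applied to its square, bounds $\mathbb EX$ uniformly in $\varepsilon$. The stationary laws are thus tight, and each of their limit points as $\varepsilon\downarrow0$ is stationary for the chain with $\varepsilon=0$.

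In the plain version, the types form a Markov chain with matrix $P^\varepsilon$. Every limit point is therefore concentrated on type $\star$, and is the stationary law of the $M/D/1$ queue with load $1-1/L$. For that queue, $X/L$ converges as $L\to\infty$ to the exponential law with mean $1/2$.

In the modified version with $\varepsilon=0$, type $\star$ is left almost surely, because the $M/D/1$ queue empties, and it is never entered again. The only stationary law is that of the original model.

Choosing $\varepsilon$ small enough for each model in the sequence gives $L(1-\rho)\to1$ and our last result.

**Theorem 4.** *Let $m\ge1$ and $\nu\in\mathrm{PH}_m$. There is an admissible sequence with $m+2$ types, single arrivals and deterministic service times tending to 1, such that*

$$(1-\rho)X\Rightarrow\nu.$$

*Its exceptional first service affects only the choice of the next type. If that feature is removed, $(1-\rho)X$ converges to the exponential law with mean $1/2$.*

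Together with Theorem 1, this shows that the limit laws of $(1-\rho)X$, over all admissible sequences with $L=1/(1-\rho)$, are exactly the phase-type laws.

## References

[1] Abhishek, M. Boon and R. Núñez-Queija. Heavy-traffic analysis of the $M^X$/semi-Markov/1 queue. arXiv:1812.02404, 2018.

[2] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.

[3] V. V. Anisimov. *Switching Processes in Queueing Models.* ISTE/Wiley, 2008.

[4] S. Asmussen. The heavy traffic limit of a class of Markovian queueing models. *Operations Research Letters* 6, 1987.

[5] S. Asmussen. Phase-type representations in random walk and queueing problems. *Annals of Probability* 20, 1992.

[6] S. Asmussen. Stationary distributions for fluid flow models with or without Brownian noise. *Stochastic Models* 11, 1995.

[7] G. L. Choudhury, A. Mandelbaum, M. I. Reiman and W. Whitt. Fluid and diffusion limits for queues in slowly changing environments. *Stochastic Models* 13, 1997.

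[8] G. Falin and A. Falin. Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals. *TOP* 7, 1999.

[9] I. Grosof, Y. Hong and M. Harchol-Balter. Analysis of Markovian arrivals and service with applications to intermittent overload. arXiv:2405.04102, 2024.

[10] S. Mocanu and C. Commault. Sparse representations of phase-type distributions. *Stochastic Models* 15, 1999.

[11] S. Mou and S. T. Maguluri. Heavy traffic queue length behaviour in a switch under Markovian arrivals. arXiv:2006.06150, 2020.

[12] C. A. O'Cinneide. Characterization of phase-type distributions. *Stochastic Models* 6, 1990.

[13] C. A. O'Cinneide. Phase-type distributions and invariant polytopes. *Advances in Applied Probability* 23, 1991.

[14] V. Ramaswami. A stable recursion for the steady state vector in Markov chains of M/G/1 type. *Stochastic Models* 4, 1988.

[15] F. Spitzer. *Principles of Random Walk*, 2nd edition. Springer, 1976.
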